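# THE VOLUME OF THE ERROR TOLERANCE OF AN INEXACT GENERALIZED PROXIMAL POINT ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inexact proximal algorithm of da Silva and Svaiter, for a maximal monotone operator $T$ in a reflexive Banach space $B$, accepts a pair $(x,v)$ when a convex merit function $S_{p,c}(x,v)$ is small. We ask how large the accepted set can be, and which Bregman function $f$ makes it largest. On any pair of $n$-dimensional subspaces of $B$ and $B^*$ in duality, we prove the sharp inequality
$$\iint e^{-S_{p,c}(x,v)/\tau}\,dx\,dv\le(\sqrt2\,\pi\tau/c)^n,\qquad \tau>0.$$
When $\dim B=n$, equality holds if and only if $f$ is quadratic and $cT-\nabla f$ is constant. This determines the largest volume of $\{S_{p,c}\le\alpha\}$ within a factor $e\sqrt n$. In finite dimension we also prove a reverse inequality for relatively smooth, relatively strongly convex minimization, and we show that on a single subproblem no Bregman function beats all quadratic ones by more than a universal factor per dimension.

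**Key words.** Proximal point method, Bregman distance, enlargement of a maximal monotone operator, merit function, Blaschke–Santaló inequality.
**AMS subject classifications.** 47H05, 90C25, 52A40.

## 1 Introduction

Consider a maximal monotone operator $T:B\rightrightarrows B^*$ on a reflexive Banach space, and the inclusion $0\in T(x)$. The generalized proximal point method [6] replaces this inclusion by a sequence of systems
$$v\in T(x),\qquad cv+\nabla f(x)-\nabla f(p)=0, \tag{1.1}$$
where $f$ is a Bregman function, $p$ is the current iterate and $c>0$. In practice these systems are discretized and solved only approximately. It therefore matters how much error a convergence theorem allows.

Da Silva and Svaiter [13] measure the error of a pair $(x,v)$ by
$$S_{p,c}(x,v):=D_f(x,p^+)+c\inf\{\varepsilon\ge0\mid v\in T^\varepsilon(x)\},\qquad p^+:=\nabla f^{-1}(\nabla f(p)-cv), \tag{1.2}$$
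where $D_f$ is the Bregman distance and $T^\varepsilon$ is the enlargement introduced in [5]. Given $\sigma\in[0,1)$ and a summable sequence $\alpha_k\ge0$, their algorithm accepts any $(x^k,v^k)$ with
$$S_{p^k,c_k}(x^k,v^k)\le\sigma D_f(x^k,p^k)+\alpha_k \tag{1.3}$$
and moves to the corresponding point $p^+$. They also prove that $S_{p,c}$ is convex.

Relative error criteria with an extragradient step were developed in [22] for Hilbert spaces, and in [23, 16] for Bregman distances without the enlargement. The Hilbert space merit function was studied in [24]. The error bounds of [24, 13], like the more recent lower bounds for the Fitzpatrick gap in [8, 10], are pointwise comparisons with an exact resolvent. They are expressed in a chosen norm or Bregman distance. We know of no earlier estimate that compares the amounts of error allowed by different choices of $f$.

There is a natural way to make this comparison. If $X\subset B$ and $V\subset B^*$ are $n$-dimensional subspaces in duality, then $X\times V$ carries a canonical volume, which involves no norm. So we ask: *how large can the volume of the set of accepted pairs be, and for which $f$ and $T$ is it largest?*

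The aim of this work is to answer this question. We show that the weighted volume $\int e^{-S_{p,c}/\tau}$ never exceeds $(\sqrt2\,\pi\tau/c)^n$. For $\dim B=n$, this value is attained only when $f$ is quadratic and $cT-\nabla f$ is constant. With the $\varepsilon$-subdifferential in place of $T^\varepsilon$ the sharp bound is $(\pi\tau/c)^n$, so the enlargement raises the maximal tolerance by exactly $2^{n/2}$. We deduce bounds for the volume of $\{S_{p,c}\le\alpha\}$ and, when $T$ has a zero, for the volume of the set of runs. The first of these is optimal within a factor $e\sqrt n$; we do not determine its exact constant. In the last section, which is finite-dimensional, we fix $T$ and vary only $f$.

The main inequality is a relative of the functional Blaschke–Santaló inequality [2, 1]. It has no symmetry or centering hypothesis. Unlike weighted versions such as [26], it does not concern a product of two integrals, because the enlargement couples $x$ and $v$. A direct use of the classical inequality gives $2\pi$ in place of $\sqrt2\,\pi$.

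Our proof turns the convexity of the merit function into a duality relation among $2m$ points and lets $m\to\infty$. The reduction of such relations to Gaussian functions by doubling of variables is due to Nakamura and Tsuji [18], and to Courtade and Wang [11] for functions that are not even. We adapt their argument. Their theorems cannot be quoted directly, since for our relation their Gaussian constant is infinite for every $m$ (see [11, Proposition 11]). The new ingredients are the relation itself, the solution of its Gaussian problem and the analysis of equality.

## 2 Theoretical preliminaries

Throughout, $f:B\to\mathbb R$ is strictly convex and Gâteaux differentiable, $\nabla f$ is onto, and each system (1.1) has a solution $(\hat x,\hat v)$, necessarily unique. All this holds under assumptions A1–A4 of [13]. In finite dimension, those assumptions hold for every differentiable strictly convex $f$ whose gradient is onto. We write
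$$D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle,$$
and $f^*$ denotes the conjugate of $f$.

The infimum in (1.2) equals
$$\lambda_T(x,v):=\sup_{u\in T(y)}\langle v-u,y-x\rangle.$$
It is nonnegative and vanishes exactly on the graph of $T$. The Fitzpatrick function $h_T(x,v):=\lambda_T(x,v)+\langle v,x\rangle$ is convex and lower semicontinuous [14, 7]. By [13, Section 5],
$$S_{p,c}(x,v)=f(x)-\langle\nabla f(p),x\rangle+f^*(\nabla f(p)-cv)+c\,h_T(x,v). \tag{2.1}$$
Moreover, by [13, Lemma 3.3], if $0\in T(p^*)$ then
$$D_f(p^*,p^+)+D_f(x,p)\le D_f(p^*,p)+S_{p,c}(x,v). \tag{2.2}$$

We denote volume by $|\cdot|$ when the argument is a set, and the polar of $C$ by $C^\circ$. We shall use the following known results.

**F1** (Blaschke–Santaló [21]). A symmetric convex body $C\subset\mathbb R^{2n}$ satisfies $|C|\,|C^\circ|\le(\pi^n/n!)^2$.

**F2** Marginals of log-concave functions are log-concave. If $\rho$ is a probability density and $\rho(z)e^{\delta|z|^2/2}$ is log-concave, with $\delta>0$, then the covariance of $\rho$ is at most $\delta^{-1}I$ [4].

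**F3** If log-concave densities converge weakly to a density, then they converge to it almost everywhere, and the limit has a log-concave version [12, Proposition 2].

**F4** Let $\kappa$ be the largest constant such that $\int e^{-\Psi}\int e^{-\Psi^*}\ge\kappa^n$ for all $n$ and all even, coercive, convex $\Psi:\mathbb R^n\to\mathbb R$. Then $\kappa\ge\pi$ [3, Theorem 2.1].

**F5** (Milman [17], see [20, Chapter 7]). There is a universal $M_0$ with the following property. For each symmetric convex body $C\subset\mathbb R^n$ there is a centered ellipsoid $\mathcal E$ such that $C$ is covered by at most $M_0^n$ translates of $\mathcal E$, and $C^\circ$ by at most $M_0^n$ translates of $\mathcal E^\circ$.

By [15], the symmetric Mahler conjecture implies $\kappa=4$, and a proof of that conjecture is given in the preprint [19]. We use this only for the comment following Proposition 5.2.

## 3 The size of the error tolerance in Banach spaces

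A *discretization* of dimension $n$ is a pair of $n$-dimensional subspaces $X\subset B$, $V\subset B^*$ on which the duality product is nondegenerate. Biorthogonal bases identify $X\times V$ with $\mathbb R^{2n}$. The resulting Lebesgue measure does not depend on the bases, because two dual changes of basis have reciprocal determinants. When we assume $\dim B=n$, it is understood that $X=B$ and $V=B^*$.

For $\alpha,\tau>0$ define the *acceptance set* and its *weighted volume* by
$$K_{p,c}(\alpha):=\{(x,v)\in X\times V\mid S_{p,c}(x,v)\le\alpha\},$$
$$Z_{p,c}(\tau):=\int_{X\times V}e^{-S_{p,c}/\tau}=\frac1\tau\int_0^\infty|K_{p,c}(\alpha)|\,e^{-\alpha/\tau}\,d\alpha.$$
Dividing both $f$ and $c$ by a positive number divides $S_{p,c}$ by that number. We may therefore normalize $\tau$ or $\alpha$ when convenient.

It is useful to move the exact solution to the origin. Put
$$F(x):=D_f(\hat x+x,\hat x),\qquad \hat T(x):=c\,(T(\hat x+x)-\hat v).$$
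Since $\nabla f(p)-c\hat v=\nabla f(\hat x)$, substitution in (2.1) gives
$$S_{p,c}(\hat x+x,\hat v+w/c)=F(x)+F^*(-w)+h_{\hat T}(x,w). \tag{3.1}$$
The three terms on the right are convex, nonnegative and zero at the origin.

**Example 3.1** Suppose that $\dim B=n$, $f$ is quadratic and $cT-\nabla f$ is constant. In suitable coordinates $F=\frac12|\cdot|^2$ and $\hat T=I$. Then (3.1) equals $\frac12|x+w|^2+\frac14|x-w|^2$, and so
$$|K_{p,c}(\alpha)|=\frac{(\sqrt2\,\pi\alpha/c)^n}{n!},\qquad Z_{p,c}(\tau)=(\sqrt2\,\pi\tau/c)^n.$$

For $z=(x,w)$ and $z'=(x',w')$ in $\mathbb R^{2n}$, write
$$J:=\begin{pmatrix}0&I\\ I&0\end{pmatrix},\qquad [z,z']:=\langle Jz,z'\rangle=\langle w,x'\rangle+\langle w',x\rangle,\qquad q(z):=\tfrac12[z,z]=\langle w,x\rangle.$$
In the variables $(x,w)=(x,cv)$, formula (2.1) reads $S_{p,c}=\Phi+h$, where
$$\Phi(x,w)=f(x)-\langle\nabla f(p),x\rangle+f^*(\nabla f(p)-w),\qquad h(x,w)=c\,h_T(x,w/c).$$
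Both functions are convex, $\Phi+q=D_f(x,p^+)$, and
$$\Phi(z)+\Phi(z')\ge-[z,z'],\qquad h(z)\ge q(z). \tag{3.2}$$
The first inequality is the sum of the Fenchel–Young inequalities for the pairs $(x,\nabla f(p)-w')$ and $(x',\nabla f(p)-w)$.

For comparison, we first record what the classical inequality F1 gives. It settles the case of additive enlargements [25]. The main example is the $\varepsilon$-subdifferential of a closed proper convex function $g$, which corresponds to $\lambda(x,v)=g(x)+g^*(v)-\langle v,x\rangle$.

**Proposition 3.2** *Replace $\lambda_T$ by a function $\lambda$ such that $\lambda(x,v)+\langle v,x\rangle$ is convex and lower semicontinuous, and*
$$\lambda(x,v)+\lambda(x',v')\ge-\langle v-v',x-x'\rangle \tag{3.3}$$
*for all $(x,v)$, $(x',v')$. Then $|K_{p,c}(\alpha)|\le(\pi\alpha/c)^n/n!$ and $Z_{p,c}(\tau)\le(\pi\tau/c)^n$. Equality holds in Example 3.1 with the $\varepsilon$-subdifferential.*

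**Proof.** Let $K$ be the acceptance set in the variables $(x,w)$, and assume $|K|>0$. By (3.2), the Bregman terms at $z$ and $z'$ add up to at least $q(z-z')$. Together with (3.3) this gives, for $z_1,\dots,z_4\in K$,
$$4\alpha\ge q(z_1-z_4)+q(z_2-z_3)-q(z_1-z_3)-q(z_2-z_4)=[z_1-z_2,z_3-z_4].$$
Thus $C:=\frac12(K-K)$ satisfies $JC\subset\alpha C^\circ$. The Brunn–Minkowski inequality and F1 give $|K|\le|C|\le(\pi\alpha)^n/n!$. The bound for $Z_{p,c}$ follows by integration. In the example, the merit function becomes $|x|^2+|w|^2$. ■

By midpoint convexity of $h_T$, the function $2\lambda_T$ satisfies (3.3). The same proof then gives $Z_{p,c}(\tau)\le(2\pi\tau/c)^n$ for the original merit function. This exceeds the value in Example 3.1 by the factor $2^{n/2}$.

To close the gap we use convexity on many points at once. For $z=(z_1,\dots,z_{2m})\in(\mathbb R^{2n})^{2m}$, let $\bar z$ be the mean of the first $m$ points and $\bar z'$ the mean of the others. Define the quadratic form
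$$Q_m(z):=m\,q(\bar z)+m\,q(\bar z')-\sum_{i=1}^m[z_i,z_{m+i}].$$
We call a lower semicontinuous convex function $S:\mathbb R^{2n}\to\mathbb R\cup\{+\infty\}$ *admissible* if
$$\sum_{j=1}^{2m}S(z_j)\ge Q_m(z)\qquad\text{for all }m\ge1\text{ and all }z. \tag{3.4}$$

**Lemma 3.3** *On any discretization, $(x,w)\mapsto S_{p,c}(x,w/c)$ is admissible. If $S$ is admissible, then $S\ge0$, and the functions $S(z_0+\cdot)$ and $tS(\cdot/\sqrt t)$ are admissible for all $z_0$ and all $t>0$.*

**Proof.** Apply the first inequality of (3.2) to each pair $(z_i,z_{m+i})$. Apply Jensen's inequality for $h$, followed by $h\ge q$, to each of the two groups of $m$ points. Adding the results gives (3.4).

Next, $Q_1(z,z')=q(z-z')$, so taking $z=z'$ shows that $S\ge0$. Adding $z_0$ to every point changes $Q_m$ by
$$m[\bar z+\bar z',z_0]+2mq(z_0)-\sum_{i=1}^m[z_i+z_{m+i},z_0]-m[z_0,z_0]=0.$$
Finally, $Q_m$ is homogeneous of degree two. ■

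## 4 Volume analysis

Put $\Lambda:=(\sqrt2\,\pi)^n$. We shall prove that $\int e^{-S}\le\Lambda$ for every admissible $S$, and describe the case of equality. We begin with quadratic functions, allowing a different one at each of the $2m$ points.

**Lemma 4.1** *Let $\delta>0$, and let $A_1,\dots,A_{2m}\succeq\delta I$ be symmetric $2n\times2n$ matrices such that $\frac12\sum_j\langle A_jz_j,z_j\rangle\ge Q_m(z)$ for all $z$. Then*
$$\prod_{j=1}^{2m}\det A_j\ge2^{2nm}\Big(1+\frac2{m\delta}\Big)^{-4nm}.$$

**Proof.** On $\mathbb R^{4n}$ define
$$\hat J:=\begin{pmatrix}J&0\\0&J\end{pmatrix},\qquad \Gamma:=-\begin{pmatrix}0&J\\J&0\end{pmatrix},\qquad G_i:=\begin{pmatrix}A_i&0\\0&A_{m+i}\end{pmatrix}+\frac2mI,\qquad M_i:=G_i-\Gamma,$$
for $i=1,\dots,m$. Note that $\hat J^2=\Gamma^2=I$. With $y_i=(z_i,z_{m+i})$ and $\bar y=\frac1m\sum_iy_i$, the hypothesis reads
$$\frac1m\sum_{i=1}^m\Big\langle\Big(M_i-\frac2mI\Big)y_i,y_i\Big\rangle\ge\langle\hat J\bar y,\bar y\rangle. \tag{4.1}$$
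Taking only one $y_i$ nonzero gives $M_i\succeq(2I+\hat J)/m\succ0$. Let $R:=\frac1m\sum_iM_i^{-1}$. The choice $y_i=M_i^{-1}R^{-1}\eta$ has $\bar y=\eta$, so (4.1) gives $R^{-1}\succeq\hat J$.

*Step 1: a subspace on which $R$ is small.* The matrix $R^{1/2}\hat JR^{1/2}$ has $2n$ positive eigenvalues, all at most $1$. Its inverse $R^{-1/2}\hat JR^{-1/2}$ therefore has $2n$ eigenvalues that are at least $1$. Hence
$$\langle R\eta,\eta\rangle\le\langle\hat J\eta,\eta\rangle$$
on a subspace of dimension $2n$.

Inside this subspace, impose on $\eta=(\xi,\xi')$ the $n$ linear conditions $\xi+\xi'\in\mathbb R^n\times\{0\}$. They imply $[\xi+\xi',\xi+\xi']=0$, that is, $\langle\hat J\eta,\eta\rangle=\langle\Gamma\eta,\eta\rangle$. So there is an $n$-dimensional subspace on which $0<\langle R\eta,\eta\rangle\le\langle\Gamma\eta,\eta\rangle$ for $\eta\ne0$. Taking a $\Gamma$-orthonormal basis of it as columns, we obtain a $4n\times n$ matrix $Y$ with
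$$Y^\top\Gamma Y=I_n,\qquad \frac1m\sum_{i=1}^m\operatorname{tr}(Y^\top M_i^{-1}Y)\le n. \tag{4.2}$$

*Step 2: a lower bound for each trace.* Fix $i$. The symmetric matrix $C:=G_i^{-1/2}\Gamma G_i^{-1/2}$ is invertible and has zero diagonal blocks. Its eigenvalues are therefore $\pm s_{ik}$, with
$$0<s_{i1}\le\dots\le s_{i,2n}<1,\qquad \prod_{k=1}^{2n}s_{ik}^2=\frac1{\det G_i}. \tag{4.3}$$
The bound $s_{i,2n}<1$ comes from $M_i=G_i^{1/2}(I-C)G_i^{1/2}\succ0$. For $W:=G_i^{-1/2}Y$ we have
$$W^\top C^{-1}W=Y^\top\Gamma Y=I_n,\qquad Y^\top M_i^{-1}Y=W^\top(I-C)^{-1}W.$$

Express $W$ in an orthonormal eigenbasis of $C$, and let $W_+$ consist of the $2n$ rows belonging to positive eigenvalues. Put $\Sigma:=\operatorname{diag}(s_{ik})$ and $U:=\Sigma^{-1/2}W_+$. Discarding the other rows gives
$$U^\top U\succeq I_n,\qquad \operatorname{tr}(Y^\top M_i^{-1}Y)\ge\operatorname{tr}\big(U^\top\Sigma(I-\Sigma)^{-1}U\big).$$
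Replacing $U$ by $U(U^\top U)^{-1/2}$ does not increase the last trace, and makes the columns orthonormal. By Ky Fan's minimum principle,
$$\operatorname{tr}(Y^\top M_i^{-1}Y)\ge\sum_{k=1}^n\frac{s_{ik}}{1-s_{ik}}. \tag{4.4}$$

*Step 3: conclusion.* For $0<s<1$,
$$\frac s{1-s}=4s-1+\frac{(2s-1)^2}{1-s}\ge1+2\log(2s).$$
Thus (4.2) and (4.4) give $\prod_{i\le m}\prod_{k\le n}s_{ik}\le2^{-nm}$. The remaining $s_{ik}$ are less than $1$, so (4.3) yields $\prod_i\det G_i\ge2^{2nm}$. It remains to note that $A_j+\frac2mI\preceq(1+\frac2{m\delta})A_j$. ■

Let $\mathcal P_\delta$ be the set of probability densities $\rho$ on $\mathbb R^{2n}$ with mean zero such that $\rho(z)e^{\delta|z|^2/2}$ is log-concave. For a tuple of densities define
$$\mathcal I_m(\rho_1,\dots,\rho_{2m}):=\operatorname*{ess\,sup}_z\ e^{Q_m(z)}\prod_{j=1}^{2m}\rho_j(z_j).$$
The next proof follows the doubling scheme of [18, 11].

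**Lemma 4.2** *If $\rho_1,\dots,\rho_{2m}\in\mathcal P_\delta$, then*
$$\mathcal I_m(\rho_1,\dots,\rho_{2m})\ge\Big[\Lambda\Big(1+\frac2{m\delta}\Big)^n\Big]^{-2m}.$$

**Proof.** Let $\mathcal I_*$ be the infimum of $\mathcal I_m$ over such tuples. We may assume it is finite.

Take a minimizing sequence. By F2 its covariances are bounded, so along a subsequence each component converges weakly to a probability measure with mean zero. The product of these measures is dominated by a multiple of $e^{-Q_m(z)}dz$, so each of them has a density. By F3 the densities converge almost everywhere. Hence the limits lie in $\mathcal P_\delta$, after modification on a null set, and form a minimizing tuple. In particular $\mathcal I_*>0$.

For a log-concave density $\rho$, let $\hat\rho$ be the density of $(\xi+\xi')/\sqrt2$, where $\xi,\xi'$ are independent with density $\rho$. Where $\hat\rho(y)>0$, define the probability density $\rho^y$ by
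$$\rho\Big(\frac{y+z}{\sqrt2}\Big)\rho\Big(\frac{y-z}{\sqrt2}\Big)=\hat\rho(y)\,\rho^y(z).$$
The density $\rho^y$ is even and log-concave. If $\rho\in\mathcal P_\delta$, then $\rho^y\in\mathcal P_\delta$, and $\hat\rho\in\mathcal P_\delta$ by F2.

Since $Q_m$ is a quadratic form, $Q_m(\frac{y+z}{\sqrt2})+Q_m(\frac{y-z}{\sqrt2})=Q_m(y)+Q_m(z)$. So a minimizing tuple satisfies
$$\Big(e^{Q_m(y)}\prod_j\hat\rho_j(y_j)\Big)\Big(e^{Q_m(z)}\prod_j\rho_j^{y_j}(z_j)\Big)\le\mathcal I_*^2 \tag{4.5}$$
for almost all $(y,z)$ at which it is defined. The essential supremum in $z$ of the second factor is at least $\mathcal I_*$. Therefore $(\hat\rho_1,\dots,\hat\rho_{2m})$ is again a minimizer.

Iterate this operation. By the central limit theorem and F3, the centered Gaussian densities $\gamma_j$ with the same covariances $A_j^{-1}$ as the $\rho_j$ satisfy $\mathcal I_m(\gamma_1,\dots,\gamma_{2m})\le\mathcal I_*$. By F2, $A_j\succeq\delta I$. A quadratic form that is bounded above is nonpositive, so the $A_j$ satisfy the hypothesis of Lemma 4.1. Finally,
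$$\mathcal I_*\ge\prod_j\gamma_j(0)=(2\pi)^{-2nm}\prod_j(\det A_j)^{1/2},$$
and Lemma 4.1 gives the claim. ■

**Proposition 4.3** *If $S$ is admissible, then $\int e^{-S}\le\Lambda$.*

**Proof.** For $\delta>0$ let $Z_\delta:=\int e^{-S(z)-\delta|z|^2/2}dz$. This is finite because $S\ge0$, and we may assume it is positive. Normalize the integrand and translate it to have mean zero. This gives some $\rho\in\mathcal P_\delta$, and Lemma 3.3 shows that $\mathcal I_m(\rho,\dots,\rho)\le Z_\delta^{-2m}$. By Lemma 4.2,
$$Z_\delta\le\Lambda\Big(1+\frac2{m\delta}\Big)^n.$$
Let $m\to\infty$, and then $\delta\to0$. ■

**Proposition 4.4** *Suppose that $S$ is admissible and $\int e^{-S}=\Lambda$. Then there are a point $z_0$ and a decomposition $\mathbb R^{2n}=E_+\oplus E_-$ into $n$-dimensional subspaces with $[E_+,E_-]=0$, such that*
$$S(z_0+a+b)=2q(a)-q(b)\qquad(a\in E_+,\ b\in E_-),$$
*and this quadratic form is positive definite.*

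**Proof.** Call a probability density $\rho$ *extremal* if it has mean zero and $-\log(\Lambda\rho)$ is admissible. After a translation, $\rho:=e^{-S}/\Lambda$ is extremal.

*Step 1: if $\rho$ is extremal, so is $\hat\rho$.* The density $\hat\rho$ is continuous, log-concave and has mean zero. Fix $y=(y_1,\dots,y_{2m})$ with all $\hat\rho(y_j)>0$. Repeat each pair $(y_i,y_{m+i})$ exactly $r$ times. The resulting configuration of $2rm$ points has $Q_{rm}=rQ_m(y)$.

For an extremal density, the computation behind (4.5) is valid at every point, with $\Lambda^{-4rm}$ on the right when there are $2rm$ points. Put $\theta_j:=\int\rho^{y_j}(z)e^{-\delta|z|^2/2}dz$. The densities $\rho^{y_j}e^{-\delta|\cdot|^2/2}/\theta_j$ are even and belong to $\mathcal P_\delta$. Lemma 4.2, applied to them with the same repetitions, gives
$$\Big(e^{Q_m(y)}\prod_{j=1}^{2m}\theta_j\,\hat\rho(y_j)\Big)^r\Big[\Lambda\Big(1+\frac2{rm\delta}\Big)^n\Big]^{-2rm}\le\Lambda^{-4rm}.$$
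Take $r$-th roots and let $r\to\infty$. Then let $\delta\to0$, so that $\theta_j\to1$. We get $e^{Q_m(y)}\prod_j\hat\rho(y_j)\le\Lambda^{-2m}$, as required.

*Step 2: $\rho$ is Gaussian.* Let $\gamma$ be the centered Gaussian density with the covariance $A^{-1}$ of $\rho$. Step 1, the central limit theorem and F3 give $\mathcal I_m(\gamma,\dots,\gamma)\le\Lambda^{-2m}$ for every $m$. Hence $\frac12\langle Az,z\rangle$ is admissible, and Proposition 4.3 gives $1/\gamma(0)\le\Lambda$.

By Lemma 3.3 and Proposition 4.3, $t^n\int e^{-tS}\le\Lambda$ for all $t>0$, with equality at $t=1$. Differentiating there gives $\int S\rho=n$. Consequently
$$-\int\rho\log\rho=n+\log\Lambda\ge n-\log\gamma(0)=-\int\gamma\log\gamma.$$
The Gaussian is the unique maximizer of entropy for a given covariance. So $\rho=\gamma$ and $\gamma(0)=1/\Lambda$. That is, $S(z)=\frac12\langle Az,z\rangle$ with $\det A=2^n$. This holds everywhere, since $S$ is convex.

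*Step 3: the matrix $A$.* Inequality (3.4) at $(z,-z)$ gives $A\succeq2J$, and at $(z,-z,z,-z)$ it gives $A\succeq-J$. Thus $A^{-1/2}JA^{-1/2}$ has $n$ eigenvalues in $(0,\frac12]$ and $n$ in $[-1,0)$. The absolute value of their product is $2^{-n}$, so they all equal $\frac12$ or $-1$. Take for $E_+$ and $E_-$ the images under $A^{-1/2}$ of the two eigenspaces. ■

We can now prove the main result.

**Theorem 4.5** *Let $T$ be maximal monotone and let $f$ be as in Section 2. For every discretization of dimension $n$, every $p\in B$ and all $c,\tau>0$,*
$$Z_{p,c}(\tau)\le(\sqrt2\,\pi\tau/c)^n.$$
*If $\dim B=n$, equality holds if and only if $f$ is quadratic and $cT-\nabla f$ is constant.*

**Proof.** Normalize $\tau=1$. The inequality follows from Lemma 3.3, Proposition 4.3 and the substitution $w=cv$. Example 3.1 shows that the stated condition gives equality.

Conversely, suppose $\dim B=n$ and equality holds. Write (3.1) as $S=\Phi+h$, now with $\Phi(x,w)=F(x)+F^*(-w)$ and $h=h_{\hat T}$. These functions satisfy (3.2). Proposition 4.4 applies, and $z_0=0$ because $S(0)=0$. For $a\in E_+$ and $b\in E_-$ we have, with either choice of sign,
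$$\Phi(a\pm b)+\Phi(-a\pm b)\ge2q(a)-2q(b), \tag{4.6}$$
$$h(\pm a+b)+h(\pm a-b)\ge2h(\pm a)\ge2q(a). \tag{4.7}$$
The sum of these four inequalities has $\sum S(\pm a\pm b)$ on the left and $8q(a)-4q(b)$ on the right. The two sides are equal, so equality holds throughout (4.6) and (4.7).

Let $(x,w)\mapsto(x',w')$ be the linear map $a+b\mapsto-a+b$. Equality in (4.6) forces $F(x)+F^*(-w')=-\langle w',x\rangle$. That is,
$$\nabla F(x)=-w'\qquad\text{for all }(x,w).$$
Taking $w=0$ shows that $\nabla F$ is linear. Hence $f$ is quadratic.

On $E_+$ we have $w'=-w$, so $w=\nabla F(x)$. By dimension, $E_+$ is the graph of $\nabla F$. Equality in (4.7) gives $h=q$ on $E_+$, so this graph is contained in that of $\hat T$. Since $\nabla F$ is maximal monotone, $\hat T=\nabla F$. This says that $cT-\nabla f$ is constant. ■

**Corollary 4.6** *On any discretization of dimension $n$,*
$$|K_{p,c}(\alpha)|\le\Big(\frac{\sqrt2\,\pi e\,\alpha}{cn}\Big)^n\le e\sqrt n\,\frac{(\sqrt2\,\pi\alpha/c)^n}{n!}.$$

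**Proof.** Use $|K_{p,c}(\alpha)|\le e^{\alpha/\tau}Z_{p,c}(\tau)$ with $\tau=\alpha/n$, and $n!\le e\sqrt n\,(n/e)^n$. ■

The weighted volume is suited to the algorithm because its bound can be multiplied along a run. This gives an estimate for the full criterion (1.3).

**Corollary 4.7** *Suppose $0\in T(p^*)$. Fix $p^0$, $\sigma\in[0,1)$, numbers $c_k>0$ and $\alpha_k\ge0$, and a discretization of dimension $n$. Let $\mathcal R_N\subset(X\times V)^N$ be the set of runs $(x^k,v^k)_{k<N}$ that satisfy (1.3). Then*
$$|\mathcal R_N|\le\prod_{k<N}\Big(\frac{\sqrt2\,\pi e\,\Theta}{c_k\,nN}\Big)^n,\qquad\text{where}\quad\Theta:=\frac{\sigma D_f(p^*,p^0)+\sum_{k<N}\alpha_k}{1-\sigma}.$$

**Proof.** Write $S_k:=S_{p^k,c_k}(x^k,v^k)$. Summing (2.2) gives
$$\sum_kD_f(x^k,p^k)\le D_f(p^*,p^0)+\sum_kS_k.$$
Together with (1.3), this shows that $\sum_kS_k\le\Theta$ on $\mathcal R_N$. The point $p^k$ depends only on the earlier pairs. Integrating from the last pair to the first, Theorem 4.5 gives
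$$|\mathcal R_N|\le e^{\Theta/\tau}\int_{(X\times V)^N}e^{-\sum_kS_k/\tau}\le e^{\Theta/\tau}\prod_{k<N}(\sqrt2\,\pi\tau/c_k)^n.$$
Now minimize over $\tau>0$. ■

**Remark 4.8**
(i) For $\sigma=0$ and constant $c_k$, $\alpha_k$, Example 3.1 attains the bound of Corollary 4.7 within a factor $e\sqrt n$ per iteration.

(ii) We do not know whether the factor $e\sqrt n$ in Corollary 4.6 can be replaced by $1$. Its effect on the volume radius $|K_{p,c}(\alpha)|^{1/2n}$ tends to $1$ as $n\to\infty$.

## 5 The choice of the regularization for a given operator

In this section $\dim B=n$. Theorem 4.5 maximizes over both $T$ and $f$, whereas in an application $T$ is given. We first show that a regularization adapted to a minimization problem comes within a dimension-independent factor per coordinate of the maximum, however far it is from being quadratic.

**Theorem 5.1** *Let $T=\nabla g$, where $cg-\mu f$ and $Lf-cg$ are convex for some $0<\mu\le1\le L$. Then, with $\kappa\ge\pi$ as in F4, for all $p\in B$ and $\tau>0$,*
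$$Z_{p,c}(\tau)\ge\Big(\frac{2\mu}{1+L}\cdot\frac\kappa4\cdot\frac\tau c\Big)^n.$$

**Proof.** Normalize $\tau=1$ and put $G(x):=cD_g(\hat x+x,\hat x)$. Then $\hat T=\nabla G$ and $\mu F\le G\le LF$. By the gradient inequality,
$$h_{\hat T}(x,w)\le G(x)+G^*(w)\le LF(x)+\mu F^*(w/\mu).$$
Substitute $x=2y/(1+L)$ and $w=\mu\omega$ in (3.1). Since $F$ and $F^*$ are convex, nonnegative and zero at the origin, the merit function is then at most $2F(y)+F^*(\omega)+F^*(-\omega)$.

The function $\Psi(z):=\inf\{F(x_1)+F(x_2)\mid x_1-x_2=z\}$ is even, convex and coercive, and $\Psi^*(\omega)=F^*(\omega)+F^*(-\omega)$. Thus
$$c^nZ_{p,c}(1)\ge\Big(\frac{2\mu}{1+L}\Big)^n\int e^{-2F}\int e^{-\Psi^*}.$$
By F4, it suffices to show that $\int e^{-\Psi}\le4^n\int e^{-2F}$.

This is Colesanti's functional Rogers–Shephard inequality [9]; we include a short proof. Let $\rho:=e^{-2F}$. If $x_1-x_2=z$, convexity gives
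$$e^{-F(x_1)-F(x_2)}\rho(y)\le\rho\Big(\frac{x_1+y}2\Big)\rho\Big(\frac{x_2+y}2\Big).$$
Integrating in $y$ and optimizing over $x_1,x_2$, we obtain
$$e^{-\Psi(z)}\int\rho\le2^n\int\rho(u+z/2)\rho(u)\,du.$$
Integration in $z$ finishes the proof. ■

**Proposition 5.2** *For given $n$, $c$ and $\tau$, the infimum of $Z_{p,c}(\tau)$ over all $p$ and $f$, with $cT=\nabla f$, is at most $(\tau/c)^n$.*

**Proof.** The merit function is additive for separable $f$. So we may take $n=1$, and by scaling $c=\tau=1$. Let $p=0$ and $f(0)=0$. For $0<\epsilon<1$, choose for $T=f'$ an increasing homeomorphism of $\mathbb R$ through the points
$$(-\epsilon,-1/\epsilon),\quad(0,0),\quad(\epsilon,1),\quad(1/\epsilon,1+\epsilon).$$
The merit function is $S_\epsilon(x,v)=f(x)+f^*(-v)+h_T(x,v)$, a sum of nonnegative terms. The affine minorants given by these points yield
$$f(x)\ge\max\Big\{x-\epsilon,\,-\frac x\epsilon-1\Big\},\qquad f^*(-v)\ge-\frac{v+1}\epsilon-1,$$
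$$h_T(x,v)\ge\max\Big\{x+\epsilon v-\epsilon,\ (1+\epsilon)x+\frac{v-1}\epsilon-1\Big\}.$$
As $\epsilon\to0$, it follows that $S_\epsilon\to\infty$ if $x<0$ or $|v|>1$, and that $\liminf S_\epsilon\ge2x$ otherwise. The same bounds give $S_\epsilon\ge|x|/2+|v|/4-3$. By the reverse Fatou lemma,
$$\limsup_{\epsilon\to0}\iint e^{-S_\epsilon}\le2\int_0^\infty e^{-2x}dx=1.\qquad■$$

With the value $\kappa=4$ provided by [15, 19], it follows that for $cT=\nabla f$ both bounds
$$(\tau/c)^n\le Z_{p,c}(\tau)\le(\sqrt2\,\pi\tau/c)^n$$
are best possible. Without [19], the lower bound holds with the extra factor $(\pi/4)^n$.

Finally, we consider an arbitrary operator. For a single subproblem and a single error level, quadratic regularization is nearly optimal.

**Theorem 5.3** *There is a universal constant $\theta>0$ with the following property. Given $T$, $f$, $p$, $c$ and $\alpha>0$ on an $n$-dimensional space, there are a positive definite quadratic form $\tilde f$ and a point $\tilde p$ such that the system (1.1) for $(\tilde f,\tilde p)$ has the same solution $(\hat x,\hat v)$, and its acceptance set satisfies*
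$$|\tilde K_{\tilde p,c}(\alpha)|\ge\theta^n\,|K_{p,c}(\alpha)|.$$

**Proof.** Normalize $\alpha=1/8$. Let $K$ be the acceptance set in the variables of (3.1), and assume $|K|>0$. Each term of (3.1) is at most $\alpha$ on $K$. For $(x,w),(x',w')\in K$, the Fenchel–Young inequality gives
$$\langle w',x\rangle,\ \langle w,x'\rangle\ge-2\alpha,\qquad\langle w,x\rangle,\ \langle w',x'\rangle\ge-\alpha.$$
Convexity of $h_{\hat T}$ and $h_{\hat T}\ge q$ give $\langle w+w',x+x'\rangle\le4\alpha$. Therefore
$$|\langle w',x\rangle|\le8\alpha=1. \tag{5.1}$$
So $K\subset C\times C^\circ$, where the body $C$ is the closed symmetric convex hull of the first projection of $K$.

Choose dual coordinates in which the ellipsoid of F5 is the Euclidean unit ball. There is then a subset $K_0\subset K$ with $|K_0|\ge M_0^{-2n}|K|$ whose two projections have diameter at most $2$. Fix $(x_0,w_0)\in K_0$ and define
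$$P:=(I+w_0w_0^\top)^{-1},\qquad H:=(P+x_0x_0^\top)^{-1}.$$
We have $P\preceq I$, $\langle Pw_0,w_0\rangle\le1$, $H\preceq P^{-1}$ and $\langle Hx_0,x_0\rangle\le1$. For $(x,w)\in K_0$, the triangle inequality and (5.1) give
$$\langle H^{-1}w,w\rangle=\langle Pw,w\rangle+\langle w,x_0\rangle^2\le(1+2)^2+1=10,$$
$$\langle Hx,x\rangle^{1/2}\le1+\big(|x-x_0|^2+\langle w_0,x-x_0\rangle^2\big)^{1/2}\le1+\sqrt8.$$

Take $\tilde f(x):=\frac12\langle Hx,x\rangle$ and $\tilde p:=\hat x+cH^{-1}\hat v$. The solution of (1.1) is unchanged. By (3.1), the new merit function is
$$\tfrac12\langle Hx,x\rangle+\tfrac12\langle H^{-1}w,w\rangle+h_{\hat T}(x,w),$$
which is less than $13=104\alpha$ on $K_0$. It is convex and vanishes at the origin, so it is at most $\alpha$ on $K_0/104$. The claim follows with $\theta=(104M_0)^{-2}$. ■

The quadratic form in Theorem 5.3 may depend on $p$ and $\alpha$. In Theorem 5.1, by contrast, one Bregman function serves for all centers and all values of $\tau$.
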